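\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\thit}{t_{\rm hit}}
\newcommand{\mm}{\mu_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\title{Minimax Rates of Distributional Temporal Difference Learning\\
for Every Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional policy evaluation asks for the law of the discounted return from
every state. Let $H=(1-\gamma)^{-1}$ and let $\mm$ be the smallest sampling
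probability of a state. For $1$-Wasserstein error $\eps$, the best known sample
complexity of distributional temporal difference (TD) learning has leading term
$\widetilde O(H^3/(\mm\eps^2))$. The matching lower bounds need chains whose
mixing time $\tmix$ is of order $H$ or more.

We determine the minimax rate, up to logarithms, for every mixing time. Put
$\tau=\min\{H,\tmix\}$. With a generative model, standard non-parametric and
categorical TD need $O(H^2\tau\log(|\cS|/\delta)/(\mm\eps^2))$ samples, with step
sizes that do not depend on $\tmix$. On a single Markov trajectory the minimax
rate is
\[
\widetilde\Theta\Big(\frac{H^2\tau}{\eps^2}+\frac{\tau^3}{\mm\eps^2}
+\frac{\tmix}{\mm}\Big).
\]
For a fast-mixing chain, the costs of the horizon and of coverage therefore add
rather than multiply. A multi-step form of distributional TD attains this rate
when $\tmix\le H$. The standard algorithm attains it when $\tmix\ge H$, and also
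beats the cubic rate when $\tmix\ll H$. We analyze the standard algorithm by
writing a TD iterate as a conditional expectation of the empirical measure of
independent Monte Carlo returns.
\end{abstract}

\section{Introduction}

A decision maker who cares about risk needs the distribution of the return, and
distributional TD learning \cite{BDM17,BDR23} is the usual way to estimate it.
Peng, Zhang and Zhang \cite{PZZ} proved that its non-parametric and categorical
forms, NTD and CTD, reach $1$-Wasserstein error $\eps$ from
$\widetilde O(H^3/(\mm\eps^2))$ independent transitions. They obtained the same
leading term on a Markov trajectory by variance reduction. Kaya and Hashemi
\cite{KH26}, building on Peng \cite{Peng26}, later showed that variance reduction
is unnecessary.

These rates are minimax optimal over classes that contain slowly mixing chains.
The Markovian optimality statement in \cite{KH26}, for example, requires the
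class to allow a mixing time of at least $16H$. If the chain is fixed and
$\gamma\to1$, we are in the opposite regime. This raises the question:
\emph{how many transitions are needed when the chain mixes faster than the
horizon, and can distributional TD attain that number?}

\subsection{Contributions}

Write $\tau=\min\{H,\tmix\}$.

First, with a generative model, we show that NTD and CTD need
$O(H^2\tau\log(|\cS|/\delta)/(\mm\eps^2))$ samples (Theorem~\ref{thm:gen}).
Compared with \cite[Theorem~4.2]{PZZ}, this replaces one factor $H$ by $\tau$ and
removes every logarithm of $H$, $\mm$ and $\eps$. Theorem~\ref{thm:lower} gives a
matching lower bound.

Second, we find the minimax rate on a Markov trajectory. Unmodified NTD and CTD
already improve on the cubic rate (Theorem~\ref{thm:markov}). When $\tmix\le H$,
a multi-step variant needs only $\widetilde O((H^2\tau+\tau^3/\mm)/\eps^2)$
transitions (Theorem~\ref{thm:ms}), and both terms are necessary. For bounded
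$\tmix$, the factor $H^3/\mm$ in earlier bounds becomes $H^2+1/\mm$.

Third, we prove a comparison theorem (Theorem~\ref{thm:mc}). Apart from
initialization, NTD with step size $1/m$ on independent samples is a
Rao--Blackwellization of $m$ independent Monte Carlo returns. On a trajectory,
the same holds for an auxiliary iterate whose updates are delayed by one visit.

\subsection{Related Work}

\paragraph{Distributional policy evaluation.}
Rowland et al.\ proved that CTD converges \cite{R18} and obtained the cubic rate
for a model-based estimator \cite{R24}. The closest results to ours are
\cite{PZZ,KH26}; see Table~\ref{tab}. The analyses in \cite{R24,PZZ,KH26} bound
the Cram\'er distance and convert it to $W_1$ at the cost of a factor $\sqrt H$.
This conversion treats the return as spread over all of $[0,H]$. Under mixing it
concentrates at scale $\sqrt{H\tau}$, so we work with $W_1$ directly. For
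\emph{expected} returns and a generative model, the rate $H^2\tmix/\eps^2$ is due
to Wang, Blanchet and Glynn \cite{WBG}, and part~(a) of our lower bound is
essentially theirs.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Sampling & Source & Algorithm & Transitions, up to logarithms\\
\midrule
Generative & \cite{PZZ,KH26} & CTD & $H^3/(\mm\eps^2)$\\
 & Theorem~\ref{thm:gen} & CTD & $H^2\tau/(\mm\eps^2)$\\
 & Theorem~\ref{thm:lower} & lower bound & $H^2\tau/(\mm\eps^2)$\\
\midrule
Markovian & \cite{PZZ} & VR-CTD & $H^3/(\mm\eps^2)+H\tmix/\mm$\\
 & \cite{KH26} & CTD & $H^3/(\mm\eps^2)+\thit$\\
 & Theorem~\ref{thm:markov} & CTD & $(H^2\tau|\cS|+H\tau^2/\mm)/\eps^2+\thit$\\
 & Theorem~\ref{thm:ms} & MS-CTD, $\tmix\le H$ & $(H^2\tau+\tau^3/\mm)/\eps^2$\\
 & Theorem~\ref{thm:lower} & lower bound & $(H^2\tau+\tau^3/\mm)/\eps^2+\tmix/\mm$\\
\bottomrule
\end{tabular}
\caption{Sample complexity in the supremum $1$-Wasserstein metric. One always has
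$\tau\le H$, $|\cS|\le1/\mm$ and $\thit\le2\tmix/\mm$.}
\label{tab}
\end{table}

\paragraph{Techniques.}
Writing a statistic as an average of averages of independent terms is Hoeffding's
device for U-statistics and $m$-dependent sums \cite[Section~5]{Hoe}.
Gr\"unew\"alder and Obermayer \cite{GO} Rao--Blackwellized Monte Carlo for batch
value estimation. From Peng \cite{Peng26} we take the idea of following a particle
backward along the trajectory and telescoping its hitting costs;
Lemma~\ref{lem:forget} adapts that argument. Last-exit trees come from proofs of
the Markov chain tree theorem \cite{AT,Ald}. Our multi-step algorithm is a
distributional form of phased TD \cite{KS}, with two different look-ahead lengths.

Sections~\ref{sec:back} and~\ref{sec:alg} describe the model and the algorithms.
Section~\ref{sec:res} states the rates and Section~\ref{sec:mc} the comparison
theorem. Section~\ref{sec:proofs} derives the upper bounds, and the appendices
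contain all remaining proofs.

\section{Backgrounds}\label{sec:back}

\subsection{Markov Decision Processes and Return Distributions}

Fix a policy $\pi$ in a Markov decision process with finite state space $\cS$,
rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Let $Q(dr,s'\mid s)$ be
the joint law of the reward and the next state under $\pi$, and let $P$ be the
state transition matrix. The return $\sum_{t\ge0}\gamma^tr_t$ from $s$ has law
$\eta^\pi(s)$ on $[0,H]$ and mean $V(s)$. With $b_{r,\gamma}(z)=r+\gamma z$, the
distributional Bellman equation is
\begin{equation}\label{eq:bellman}
\eta^\pi(s)=\int (b_{r,\gamma})_\#\eta^\pi(s')\,Q(dr,s'\mid s).
\end{equation}
A \emph{table} $\eta$ assigns a probability measure on $[0,H]$ to each state. We
use $W_1(\nu,\nu')=\int|F_\nu-F_{\nu'}|\,dx$, where $F_\nu$ is the distribution
function, and $\bar W_1(\eta,\eta')=\max_sW_1(\eta(s),\eta'(s))$. The letters $c$
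and $C$ denote positive universal constants. The notation $\widetilde O$ hides
logarithms of all parameters, including the failure probability $\delta$.

\subsection{Sampling, Mixing and Hitting Times}

We observe samples $(s_t,r_t,s_t')$, $t=1,\dots,T$, with
$(r_t,s_t')\sim Q(\cdot\mid s_t)$. In the \emph{generative model setting} they are
independent and $s_t\sim\mu$. In the \emph{Markovian setting} $s_t'=s_{t+1}$, the
initial law is arbitrary, and $P$ is irreducible with stationary law $\mu$. In
both settings $\mm=\min_s\mu(s)>0$.

Let $d(n)=\max_{x,y}\mathrm{TV}(P^n(x,\cdot),P^n(y,\cdot))$ and define
\[
\tmix=\min\{n\ge1:d(n)\le1/2\},\qquad \tau=\min\{H,\tmix\},\qquad
\sigma^2=3H\tau .
\]
We allow $\tmix=\infty$. This mixing time is within a factor $2$ of the usual one.
Submultiplicativity gives $d(n)\le2^{-\lfloor n/\tmix\rfloor}$, so
$\sum_{n\ge0}d(n)\le2\tmix$.

In the Markovian setting, let $h(x,y)$ be the expected time to hit $y$ from $x$,
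with $h(x,x)=0$, and let $\thit=\max_{x,y}h(x,y)$. We use the classical formula
\cite[Chapter~2]{AF}
\begin{equation}\label{eq:hit}
h(x,y)=\frac{\Gamma_{yy}-\Gamma_{xy}}{\mu(y)},\qquad
\Gamma=(I-P+\ind\mu)^{-1}-\ind\mu .
\end{equation}
If $\tmix<\infty$, then $\Gamma=\sum_{n\ge0}(P^n-\ind\mu)$, and hence
$\thit\le2\tmix/\mm$.

\section{Distributional Temporal Difference Learning}\label{sec:alg}

\subsection{Non-parametric and Categorical Distributional TD}

Starting from a deterministic table $\eta_0$, step $t$ changes only the entry at
$s_t$:
\begin{equation}\label{eq:td}
\eta_t(s_t)=(1-\alpha_t)\eta_{t-1}(s_t)
+\alpha_t\,\Pi\,(b_{r_t,\gamma})_\#\eta_{t-1}(s_t').
\end{equation}
For NTD, $\Pi$ is the identity. For CTD, $\eta_0$ is supported on the grid
$\{0,H/K,\dots,H\}$ and $\Pi=\Pi_K$ is the categorical projection. That is,
$\Pi_K\nu$ is the law of $X\sim\nu$ after unbiased random rounding to the two
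neighboring grid points. We use \eqref{eq:td} unchanged in both settings.

\subsection{Multi-step Distributional TD with Markovian Data}

The algorithms MS-NTD and MS-CTD take integers $B,J,n,L$, a table $\eta^{(-1)}$
and an arbitrary state $o$. A pilot run follows the trajectory for $B$ steps and
sets the quotas
\[
k(y)=\max\big\{1,\lceil(\text{number of visits to }y)/32\rceil\big\}.
\]
Epochs $j=0,\dots,J$ follow. The look-ahead is $n_0=L$ in epoch $0$ and $n_j=n$
for $j\ge1$. Epoch $j$ begins at the next visit to $o$. Let $U_j(y)$ consist of
the first $k(y)$ times in the epoch at which the state is $y$. Set
$\eta^{(j)}=\Pi\hT_j\eta^{(j-1)}$, where
\[
[\hT_j\eta](y)=\frac1{k(y)}\sum_{u\in U_j(y)}
(b_{\bar r_u,\gamma^{n_j}})_\#\eta(s_{u+n_j}),\qquad
\bar r_u=\sum_{i=0}^{n_j-1}\gamma^ir_{u+i}.
\]
The epoch ends once all these transitions have been observed. The output is
$\eta^{(J)}$.

Each epoch is $n_j$-step distributional TD with a frozen target table and step
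size $1/i$ at the $i$-th visit to a state. No transition model is stored.

\section{Statistical Efficiency}\label{sec:res}

\subsection{Minimax Lower Bound}

\begin{theorem}[Lower bound for every mixing time]\label{thm:lower}
Let $\gamma\ge1/2$, $\mu_0\in(0,1/4]$, $\eps\in(0,1/150]$ and $\delta\in(0,1/8]$.
Let $t_0\ge2$ be an integer and put $\tau_0=\min\{H,t_0\}$. Suppose that an
estimator $\hat\eta$ uses $T$ samples and satisfies
$\PP(\bar W_1(\hat\eta,\eta^\pi)>\eps)\le\delta$ on every two-state instance with
$\tmix\le t_0$ and $\mm\ge\mu_0$.
\begin{enumerate}
\item[(a)] In the generative model setting,
$T\ge c\,\dfrac{H^2\tau_0}{\mu_0\eps^2}\log\dfrac1\delta$.
\item[(b)] In the Markovian setting,
$T\ge c\Big(\dfrac{H^2\tau_0}{\eps^2}+\dfrac{\tau_0^3}{\mu_0\eps^2}\Big)
\log\dfrac1\delta+c\,\dfrac{t_0}{\mu_0}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\subsection{Non-Asymptotic Analysis with a Generative Model}

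\begin{theorem}[NTD and CTD with a generative model]\label{thm:gen}
Let $\alpha_t=t_*/(t_*+t)$ with $t_*=4\lceil H\rceil\lceil8/\mm\rceil$. Fix
$T\ge1$ and $\delta\in(0,1)$, and put $\Lambda=\log(8|\cS|/\delta)$. With
probability at least $1-\delta$,
\[
\bar W_1(\eta_T,\eta^\pi)\le
C\sqrt{\frac{H^2\tau\Lambda}{\mm T}}+C\,\frac{H^2\Lambda}{\mm T}
+\frac{H^{3/2}}{2K},
\]
where the last term is absent for NTD. In particular, for $\eps\in(0,\tau]$ and
$K\ge H^{3/2}/\eps$, the error is at most $\eps$ once
$T\ge C'H^2\tau\Lambda/(\mm\eps^2)$ for a universal $C'$.
\end{theorem}

The step sizes do not involve $\tmix$, $\eps$, $\delta$ or $T$. When
$\delta\le1/|\cS|$, the bound matches Theorem~\ref{thm:lower}(a) up to a universal
constant.

\subsection{Non-Asymptotic Analysis with Markovian Data}

We first treat the unmodified algorithms. Put
\[
N=H|\cS|+\tau/\mm ,
\]
so that $N\le2H/\mm$.

\begin{theorem}[NTD and CTD on one trajectory]\label{thm:markov}
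Let $\eps\in(0,1]$, $\delta\in(0,1)$ and $\Lambda=\log(3T/\delta)$. Take
$\alpha_t\equiv1/m$ for an integer $m$, and $K\ge H^{3/2}/\eps$ for CTD. Suppose
that, for a sufficiently large universal $C$,
\[
m\ge CH\tau\Lambda/\eps^2,\qquad T\ge C\Lambda\,(mN+\thit).
\]
Then $\bar W_1(\eta_T,\eta^\pi)\le\eps$ with probability at least $1-\delta$. Thus
$\widetilde O\big((H^2\tau|\cS|+H\tau^2/\mm)/\eps^2+\thit\big)$ transitions
suffice.
\end{theorem}

This bound still contains a product of $H$ and $1/\mm$. Multi-step targets remove
it.

\begin{theorem}[MS-NTD and MS-CTD on one trajectory]\label{thm:ms}
Let $\tmix<\infty$, $\eps\in(0,1]$ and $\delta\in(0,1)$. For a sufficiently large
universal $C$, set
\begin{gather*}
\ell=\Big\lceil C\log\frac{2H}{\eps\delta\mm}\Big\rceil,\qquad
J=\ell,\qquad n=\ell\,\tmix,\qquad L=\lceil\ell H\rceil,\\
B=\Big\lceil\frac{C\ell^8}{\eps^2}\Big(H^2\tmix+\frac{\tmix^3}{\mm}\Big)\Big\rceil,
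\end{gather*}
and take $K\ge8\ell H/\eps$ for MS-CTD. With probability at least $1-\delta$, the
algorithm stops within $7\ell B$ transitions and
$\bar W_1(\eta^{(J)},\eta^\pi)\le\eps$.
\end{theorem}

Both theorems hold, with the same proofs, when $\tmix$ is replaced by an upper
bound $t_0$ and $\mm$ by a lower bound $\mu_0$. Use Theorem~\ref{thm:ms} if
$t_0\le H$ and Theorem~\ref{thm:markov} if $t_0>H$. In either case the result
matches Theorem~\ref{thm:lower}(b) up to logarithms. This gives the minimax rate
stated in the abstract.

\section{A Monte Carlo Comparison Theorem}\label{sec:mc}

Extend the samples to all times $t\le0$. In the generative model setting the new
samples are again independent and identically distributed. In the Markovian
setting we take a two-sided \emph{stationary} trajectory; other initial laws are
handled in Section~\ref{sec:pf-markov}. Fix an integer $m\ge1$ and set
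$\alpha_t=1/m$ for $t\le0$. Let $c_t\sim\mathrm{Bernoulli}(\alpha_t)$ be coins,
independent of each other and of the data.

A \emph{walker} has a position $(y,u)$, made of a state and a clock. To take a
step, it finds the largest $t\le u$ with $s_t=y$ and $c_t=1$. We say that it
\emph{fires} at $t$. There are two kinds of walker.
\begin{itemize}
\item The \emph{plain walker} uses sample $t$. It collects $r_t$ and moves to
$(s_t',t-1)$.
\item The \emph{lagged walker}, defined on a trajectory, uses the sample
$v=\max\{v'<t:s_{v'}=y\}$. It collects $r_v$ and moves to $(s_{v+1},v)$.
\end{itemize}
Either walker almost surely takes infinitely many steps. Write $Y_0,Y_1,\dots$ for
its states and $R_0,R_1,\dots$ for its rewards. Its \emph{return} is
$\sum_j\gamma^jR_j$.

For the plain walker started at $(s,T)$, let $D$ be the number of steps that use
samples of positive index, and put $w_T(s)=\E[\gamma^D\mid\text{data}]$. For the
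lagged walker started at $(s,t)$, let $\xi_t(s)$ be the conditional law of its
return given the two-sided trajectory.

\begin{lemma}[Iterates as walkers]\label{lem:walker}
The NTD iterate $\eta_T(s)$ is the conditional law, given the data, of
$\sum_{j<D}\gamma^jR_j+\gamma^DZ$, where the plain walker starts at $(s,T)$ and
$Z\sim\eta_0(Y_D)$. Moreover:
\begin{enumerate}
\item[(a)] $w_0\equiv1$, and step $t$ changes only the entry
$w_t(s_t)=(1-\alpha_t)w_{t-1}(s_t)+\alpha_t\gamma w_{t-1}(s_t')$.
\item[(b)] Two NTD runs on the same data satisfy
$W_1(\eta_T(s),\eta_T'(s))\le w_T(s)\,\bar W_1(\eta_0,\eta_0')$.
\item[(c)] CTD and NTD, run on the same data from the same table, stay within
$\bar W_1$-distance $H^{3/2}/(2K)$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Monte Carlo comparison]\label{thm:mc}
Fix $s$ and $T$, and consider either of the following cases.
\begin{enumerate}
\item[(a)] The setting is generative, $\alpha_t\le1/m$ for all $t$, and
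$\nu=\eta_T(s)$ is the NTD iterate started from $\eta_0=\eta^\pi$. The data are
samples $1,\dots,T$.
\item[(b)] The setting is Markovian, $\alpha_t\equiv1/m$ and $\nu=\xi_T(s)$. The
data are the stationary trajectory.
\end{enumerate}
On an extension of the probability space there are independent $G_1,\dots,G_m$,
each with law $\eta^\pi(s)$, such that
\[
\nu=\E\Big[\frac1m\sum_{k=1}^m\delta_{G_k}\,\Big|\,\mathrm{data}\Big].
\]
\end{theorem}

By Jensen's inequality, moment bounds for convex losses pass from the empirical
measure to $\nu$. We need the following instance.

\begin{corollary}\label{cor:mc}
In both cases of Theorem~\ref{thm:mc}, for every $z\ge1$,
\[
\PP\Big(W_1(\nu,\eta^\pi(s))>6\sigma\sqrt{z/m}\Big)\le e^{-z}.
\]
\end{corollary}

These three statements are proved in Appendix~\ref{app:mc}.

\section{Proofs of the Upper Bounds}\label{sec:proofs}

Mixing acts on the returns through the next lemma, proved in
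Appendix~\ref{app:tech}.

\begin{lemma}[Returns of a mixing chain]\label{lem:ret}
Let $s,s'\in\cS$, $G\sim\eta^\pi(s)$ and $G'\sim\eta^\pi(s')$.
\begin{enumerate}
\item[(a)] For each $n$ there is a coupling with $\PP(|G-G'|>n)\le d(n)$.
\item[(b)] $W_1\big((b_{r,\gamma})_\#\eta^\pi(s'),\eta^\pi(s)\big)\le3\tau$ for all
$r\in[0,1]$.
\item[(c)] $\E e^{\lambda(G-V(s))}\le e^{\lambda^2\sigma^2/2}$ for all real
$\lambda$.
\end{enumerate}
\end{lemma}

By Lemma~\ref{lem:walker}(c), it suffices to prove Theorem~\ref{thm:gen} for NTD,
and Theorem~\ref{thm:markov} for NTD with error $\eps/2$.

\subsection{Analysis of Theorem~\ref{thm:gen}}

Put $T_i=(2^i-1)t_*$ and call $(T_i,T_{i+1}]$ stage $i$. In this stage
$2^{-i-1}\le\alpha_t\le2^{-i}$. Choose $I$ with $T_I\le T<T_{I+1}$. Then
\begin{equation}\label{eq:I}
2^{-I}\le2t_*/T\le144H/(\mm T).
\end{equation}
Let $i_0$ be the least integer with $2^{i_0}\ge\Lambda$. If $I<i_0$, then
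$H\le H\Lambda2^{-I}$, and the theorem follows from \eqref{eq:I} because
$\bar W_1\le H$. So assume $I\ge i_0$.

\paragraph{Noise in one stage.}
Start an auxiliary NTD run from $\eta^\pi$ at time $T_i$. Let $X_i$ be its
$\bar W_1$ error at time $\min\{T_{i+1},T\}$. Apply Corollary~\ref{cor:mc} with
$m=2^i$ and $z=\Lambda+I-i$, and take a union bound over $i$ and $s$. With
probability at least $1-\delta/2$,
\[
X_i\le6\sigma2^{-i/2}\sqrt{\Lambda+I-i}\qquad\text{for all }i\le I .
\]

\paragraph{Contraction in one stage.}
Cut stage $i$ into $4\lceil H\rceil$ frames of length $2^i\lceil8/\mm\rceil$. Call
a frame good if every state is sampled in it at least $4\cdot2^i$ times. By the
Chernoff bound, a frame is bad with probability at most $|\cS|e^{-2^i}$. By
Markov's inequality, more than half of the frames are bad with probability at most
$2|\cS|e^{-2^i}$. Summed over $i\ge i_0$, this is at most
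$4|\cS|e^{-\Lambda}=\delta/2$.

Given the data, a plain walker crosses a good frame without firing with
probability at most $(1-2^{-i-1})^{4\cdot2^i}\le1/2$. Each good frame therefore
multiplies its expected discount by at most $1-1/(2H)$. If half of the frames are
good, the whole stage multiplies it by at most $e^{-1}\le1/2$.

\paragraph{The recursion.}
Let $E_i=\bar W_1(\eta_{T_i},\eta^\pi)$. On the two events above,
Lemma~\ref{lem:walker}(b) gives $E_{i+1}\le E_i/2+X_i$ for $i_0\le i<I$. It also
gives $\bar W_1(\eta_T,\eta^\pi)\le E_I+X_I$. Since $E_{i_0}\le H$ and
$2^{i_0}\le2\Lambda$,
\[
\bar W_1(\eta_T,\eta^\pi)\le2H\Lambda2^{-I}
+12\sigma2^{-I/2}\sum_{j\ge0}2^{-j/2}\sqrt{\Lambda+j}
\le2H\Lambda2^{-I}+C\sigma\sqrt{\Lambda2^{-I}} .
\]
Substituting \eqref{eq:I} and $\sigma^2=3H\tau$ proves the theorem. \qed

\subsection{Analysis of Theorem~\ref{thm:markov}}\label{sec:pf-markov}

Under any initial law, the observed trajectory has density at most $1/\mm$ with
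respect to the stationary one. It therefore suffices to treat the stationary case
with failure probability $\delta'=\delta\mm$. The following lemma, proved in
Appendix~\ref{app:forget}, controls the initialization.

\begin{lemma}\label{lem:forget}
On a stationary trajectory with $\alpha_t\equiv1/m$ and $m\ge8H$,
\[
\E\,w_T(s)\le2\exp\Big(-\frac{T}{51(mN+\thit)}\Big).
\]
\end{lemma}

We now compare $\eta_t$ with $\xi_t$ path by path. Write $\alpha=1/m$ and
\[
E=\max_{1\le t\le T}\bar W_1(\xi_t,\eta^\pi),\qquad \kappa=\alpha(3\tau+2E).
\]
For a state $y$, let $v$ be its last visit at or before time $t$, and define
\[
\zeta_t(y)=(1-\alpha)\xi_v(y)+\alpha(b_{r_v,\gamma})_\#\xi_v(s_{v+1}).
\]
At time $t$, both $\xi$ and $\zeta$ change only at $s_t$. Conditioning the lagged
walker on $c_t$ gives $\xi_t(s_t)=\zeta_{t-1}(s_t)$. Hence
\begin{equation}\label{eq:zeta}
\zeta_t(s_t)=(1-\alpha)\zeta_{t-1}(s_t)+\alpha(b_{r_t,\gamma})_\#\xi_t(s_{t+1}).
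\end{equation}
If $y$ was visited during $[1,t]$, then $\xi_t(y)=\xi_v(y)$ with $v\ge1$, and
Lemma~\ref{lem:ret}(b) gives $W_1(\zeta_t(y),\xi_t(y))\le\kappa$.

We claim that, for $0\le t\le T$ and every $y$,
\begin{align}
W_1(\eta_t(y),\zeta_t(y))&\le Hw_t(y)+\gamma H\kappa,\label{eq:c1}\\
W_1(\eta_t(y),\xi_t(y))&\le Hw_t(y)+H\kappa.\label{eq:c2}
\end{align}
First, \eqref{eq:c1} implies \eqref{eq:c2}. If $y$ was visited during $[1,t]$,
this follows from the triangle inequality and $\gamma H+1=H$. Otherwise
$w_t(y)=1$ and \eqref{eq:c2} is trivial. Likewise \eqref{eq:c1} is trivial at
$t=0$.

Assume both bounds at time $t-1$ and put $y=s_{t+1}$. The measure $\xi_t(y)$ equals
$\zeta_{t-1}(y)$ if $y=s_t$, and $\xi_{t-1}(y)$ otherwise. In both cases it is
within $Hw_{t-1}(y)+H\kappa$ of $\eta_{t-1}(y)$. Comparing \eqref{eq:td} with
\eqref{eq:zeta} and using Lemma~\ref{lem:walker}(a),
\[
W_1(\eta_t(s_t),\zeta_t(s_t))
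\le(1-\alpha)\big(Hw_{t-1}(s_t)+\gamma H\kappa\big)
+\alpha\gamma\big(Hw_{t-1}(y)+H\kappa\big)
=Hw_t(s_t)+\gamma H\kappa .
\]
This proves the claim. From \eqref{eq:c2} and $m\ge8H$ we obtain
\[
\bar W_1(\eta_T,\eta^\pi)\le\frac54E+\frac{3H\tau}m+H\max_sw_T(s).
\]
Apply Corollary~\ref{cor:mc} to every $\xi_t(s)$, and Markov's inequality with
Lemma~\ref{lem:forget} to every $w_T(s)$. With probability at least $1-\delta'$,
\[
E\le6\sigma\sqrt{\frac{\log(3T|\cS|/\delta')}{m}},\qquad
\max_sw_T(s)\le\frac{4|\cS|}{\delta'}\exp\Big(-\frac T{51(mN+\thit)}\Big).
\]
The hypotheses imply that $|\cS|$, $1/\mm$ and $H/\eps$ are at most $T$, so their
logarithms are at most $\Lambda$. For $C$ large, each of the three error terms is
therefore at most $\eps/6$. \qed

\subsection{Analysis of Theorem~\ref{thm:ms}}

The proof rests on two facts. The short epochs move a return by only
$\widetilde O(\tmix)$, so their noise carries no power of $H$. They also spread
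the weight placed on epoch $0$ in proportion to $\mu$, so the noise of epoch $0$
carries no power of $1/\mm$. We use the following lemma, proved in
Appendix~\ref{app:tech}.

\begin{lemma}[Overlapping sums]\label{lem:overlap}
Let $(\cF_u)_{u\ge1}$ be a filtration and let $q,\ell\ge1$ be integers. Let
$a_u\in[0,a]$ be $\cF_u$-measurable weights with $\sum_ua_u=1$, of which almost
surely only finitely many are nonzero. For $\cF_{u+q}$-measurable $\Phi_u$, write
$\bar\Phi_u=\E[\Phi_u\mid\cF_u]$.
\begin{enumerate}
\item[(a)] If $\Phi_u\in[0,1]$, then with probability at least $1-2e^{-\ell}$,
\[
\frac12\sum_ua_u\bar\Phi_u-qa\ell\le\sum_ua_u\Phi_u\le2\sum_ua_u\bar\Phi_u+qa\ell .
\]
\item[(b)] Let $\Phi_u(x)$ be jointly measurable, with values in a deterministic
interval of length $g(x)$. For a fixed interval $I$, with probability at least
$1-e^{-\ell}$,
\[
\int_I\Big|\sum_ua_u\big(\Phi_u(x)-\bar\Phi_u(x)\big)\Big|dx
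\le C\sqrt{qa\ell}\int_Ig(x)\,dx .
\]
\end{enumerate}
\end{lemma}

The parameter choices give $B\mm\ge512n\ell$, $B\ge L$ and
$d(n)\le2^{-\ell}\le\min\{\mm,1/H\}/2$. In particular,
\begin{equation}\label{eq:flat}
\mu(y)/2\le P^n(x,y)\le3\mu(y)/2\qquad\text{for all }x,y .
\end{equation}

\paragraph{Step 1: quotas and running time.}
Consider $B$ consecutive steps that begin at a stopping time. Apply
Lemma~\ref{lem:overlap}(a) with $q=n$, equal weights on the first $B-n$ steps and
$\Phi_u=\ind\{s_{u+n}=y\}$. By \eqref{eq:flat}, the number of visits to $y$ lies
between $(B-n)\mu(y)/4-n\ell$ and $3B\mu(y)+n\ell+n$, except with probability
$2e^{-\ell}$. It then lies in $[B\mu(y)/8,\,4B\mu(y)]$.

For the pilot run this gives
\begin{equation}\label{eq:quota}
B\mu(y)/256\le k(y)\le\lceil B\mu(y)/8\rceil\qquad\text{for all }y .
\end{equation}
For each epoch, it shows that $B$ steps suffice to reach $o$, and $B$ more to fill
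the quotas. The last look-ahead takes at most $B$ further steps. The total is at
most $B+3B(J+1)\le7\ell B$, except with probability $2(2J+3)|\cS|e^{-\ell}$.

\paragraph{Step 2: error decomposition.}
From now on, condition on a pilot run that satisfies \eqref{eq:quota}. We do not
condition on the running time. By the strong Markov property, the epochs may be
realized as initial pieces of independent trajectories started at $o$.

Each $\hT_j$ is a $\gamma^{n_j}$-contraction in $\bar W_1$, and $\Pi_K$ moves a
measure by at most $H/K$. Deleting the projections and replacing $\eta^{(-1)}$ by
$\eta^\pi$ therefore changes the output by at most $(J+1)H/K+H\gamma^L\le\eps/2$.

Fix a state $s$. Let $F_j$ be the distribution function of
$[\hT_J\cdots\hT_j\eta^\pi](s)$, and let $F_{J+1}=F$ be that of $\eta^\pi(s)$. It
remains to show that
\begin{equation}\label{eq:goal}
\sum_{j=0}^J\int_0^H|F_j-F_{j+1}|\,dx\le\eps/2 .
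\end{equation}

Fix $j$ and condition on the epochs after $j$. Starting from $s$, choose $u$
uniformly in $U_J(s)$ and follow the $n$ transitions that begin at $u$. Repeat
from the resulting state in epoch $J-1$, and continue down to epoch $j+1$. Let $Y$
be the final state, $p_j$ its law, and $A$ the discounted reward collected. Put
$\beta=\gamma^{(J-j)n}$. For $j=J$ this means $Y=s$ and $A=0$. Then
$[\hT_J\cdots\hT_{j+1}\eta](s)$ is the law of $A+\beta Z$ with $Z\sim\eta(Y)$.

For a time $u$ in epoch $j$, let $\cF_u$ be the history of that epoch up to $s_u$,
and set
\[
a_u=\frac{p_j(s_u)}{k(s_u)}\ind\{u\in U_j(s_u)\},\qquad
\Phi_u(x)=\PP\big(A'+\beta\bar r_u+\beta\gamma^{n_j}G'\le x\big).
\]
The data are held fixed in this probability. The variable $A'$ has the law of $A$
given $Y=s_u$, with $A'=0$ if $p_j(s_u)=0$, and $G'\sim\eta^\pi(s_{u+n_j})$ is
independent of it.

The weights $a_u$ are $\cF_u$-measurable and sum to one, and
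$F_j=\sum_ua_u\Phi_u$. By \eqref{eq:bellman}, iterated $n_j$ times, $\bar\Phi_u$
is the distribution function of $A'+\beta Z$ with $Z\sim\eta^\pi(s_u)$. The
weights attached to a state $y$ sum to exactly $p_j(y)$. Hence
\begin{equation}\label{eq:mart}
F_j-F_{j+1}=\sum_ua_u(\Phi_u-\bar\Phi_u).
\end{equation}
Finally, put $\rho_j=\max_yp_j(y)/\mu(y)$. Then $\rho_j\le1/\mm$, and
\eqref{eq:quota} gives $a_u\le256\rho_j/B$.

\paragraph{Step 3: noise of the short epochs.}
Let $j\ge1$. The map $z\mapsto A'+\beta\bar r_u+\beta\gamma^nz$ consists of
$i\le Jn$ Bellman steps. It adds a number in $[0,i]$ and subtracts
$(1-\gamma^i)z$, which lies in $[0,i]$ for $z\in[0,H]$. So it moves each such $z$
by at most $Jn$. With $\Delta=(J+1)n$, Lemma~\ref{lem:ret}(a) now gives
\[
F(x-\Delta)-2^{-\ell}\le\Phi_u(x)\le F(x+\Delta)+2^{-\ell}.
\]
The length $g(x)$ of this interval satisfies
$\int_0^Hg\le2\Delta+2H2^{-\ell}\le5\ell^2\tmix$. Apply
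Lemma~\ref{lem:overlap}(b) to \eqref{eq:mart} with $q=n$ and $a=256/(B\mm)$.
Except with probability $e^{-\ell}$,
\begin{equation}\label{eq:short}
\int_0^H|F_j-F_{j+1}|\,dx\le C\ell^3\sqrt{\frac{\tmix^3}{B\mm}} .
\end{equation}

\paragraph{Step 4: the weights spread out.}
For $j\ge1$ we have $p_{j-1}(y)=\sum_ua_u\ind\{s_{u+n}=y\}$. By
Lemma~\ref{lem:overlap}(a) and \eqref{eq:flat}, except with probability
$2|\cS|e^{-\ell}$,
\[
p_{j-1}(y)\le3\mu(y)+256n\ell\rho_j/B\qquad\text{for all }y .
\]
Thus $\rho_{j-1}\le3+\rho_j/2$. Iterating gives $\rho_0\le6+2^{-J}/\mm\le7$, except
with probability $2J|\cS|e^{-\ell}$.

\paragraph{Step 5: noise of the long epoch.}
The event $\{\rho_0\le7\}$ depends only on epochs $1,\dots,J$. On it, the weights
of epoch $0$ are at most $C/B$. Let $I=\{x:|x-V(s)|\le\sigma\sqrt{2\ell}\}$. Apply
Lemma~\ref{lem:overlap}(b) with $q=L$ and $g\equiv1$. Except with probability
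$e^{-\ell}$,
\begin{equation}\label{eq:long}
\int_I|F_0-F_1|\,dx\le C\sigma\ell\sqrt{L/B}\le C\ell^{3/2}\sqrt{H^2\tmix/B}.
\end{equation}
Each sum \eqref{eq:mart} has mean zero, so $\E F_0(x)=\E F_1(x)=F(x)$. Both
functions take values in $[0,1]$. For $x\notin I$, Lemma~\ref{lem:ret}(c) therefore
gives
\[
\E|F_0(x)-F_1(x)|\le2\min\{F(x),1-F(x)\}\le2e^{-\ell}.
\]
By Markov's inequality, $[0,H]\setminus I$ contributes at most $\eps/4$ to
\eqref{eq:goal}, except with probability $8He^{-\ell}/\eps$.

By the choice of $B$, the $J$ bounds \eqref{eq:short} and the bound \eqref{eq:long}
sum to at most $\eps/4$. This proves \eqref{eq:goal}. Over all steps and all
states $s$, the failure probability is at most
$C(\ell|\cS|^2+|\cS|H/\eps)e^{-\ell}$, which is at most $\delta$ because
$|\cS|\le1/\mm$. \qed

\section{Conclusions}

We have determined the $1$-Wasserstein minimax sample complexity of distributional
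policy evaluation as a function of the horizon, the coverage and the mixing time,
up to logarithms, under both sampling models. The cubic dependence on the horizon
is necessary only for chains that mix no faster than the horizon.

The Markovian results have two limitations. When $\tmix<H$, the optimal rate is
proved for the multi-step algorithm, and we do not claim that
Theorem~\ref{thm:markov} is tight for one-step TD. Also, the multi-step algorithm
needs bounds on $\tmix$ and $\mm$, and its logarithmic factors have not been
optimized.

\appendix

\section{Omitted Proofs in Section~\ref{sec:mc}}\label{app:mc}

\subsection{Proof of Lemma~\ref{lem:walker}}

A plain walker at $(s,T)$ behaves like one at $(s,T-1)$ unless $s=s_T$ and
$c_T=1$. In that case it collects $r_T$ and moves to $(s_T',T-1)$. So the stated
conditional law obeys \eqref{eq:td}, and it equals $\eta_0$ at $T=0$. The same
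conditioning gives (a).

For (b), use the same walker in both runs and couple the two terminal draws
optimally.

For (c), the same induction shows that the CTD iterate is the law obtained by
drawing $Z\sim\eta_0(Y_D)$ and applying $Z\leftarrow\mathrm{round}(R_j+\gamma Z)$
for $j=D-1,\dots,0$. The result differs from the NTD variable by
$\sum_{j<D}\gamma^je_j$, where the $e_j$ are the rounding errors. Given the data
and the coins, these errors are martingale differences in the order in which they
are made, each with variance at most $H^2/(4K^2)$. The sum has second moment at
most $H^2/(4K^2(1-\gamma^2))\le H^3/(4K^2)$. \qed

\subsection{Last Exits of a Stationary Trajectory}

For a state $y$, let $v<t$ be its last visit before time $t$, and put
$\omega_t(y)=(r_v,s_{v+1})$. A lagged walker that fires at $t$ receives the reward
and the next state $\omega_t(s_t)$. Let $\cG_t$ be generated by
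$(s_u,r_u)_{u\ge t}$ and $(\omega_t(y))_{y\ne s_t}$.

\begin{lemma}\label{lem:tree}
We have $\cG_t\subseteq\cG_{t-1}$. The pair $\omega_t(s_t)$ is
$\cG_{t-1}$-measurable, and its law given $\cG_t$ is $Q(\cdot\mid s_t)$.
\end{lemma}

\begin{proof}
The configuration $\omega_t$ is obtained from $\omega_{t-1}$ by overwriting the
entry at $s_{t-1}$ with $(r_{t-1},s_t)$. So all of $\omega_t$ is
$\cG_{t-1}$-measurable, which proves the first two assertions.

The pair $(s_t,\omega_t)$ is a Markov chain. From $(x,\omega)$ it resamples
$\omega(x)$ from $Q(\cdot\mid x)$, and then moves $x$ to the state recorded in the
new entry. View $\omega$ as an arrow from each state to its recorded successor.
Let $\mathcal A$ be the set of pairs $(x,\omega)$ for which the arrows lead from
every state to $x$. Restrict the product of counting measure and
$\bigotimes_yQ(\cdot\mid y)$ to $\mathcal A$. This measure has positive mass by
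irreducibility. Normalize it to a probability measure $\chi$.

Membership of $(x,\omega)$ in $\mathcal A$ does not depend on $\omega(x)$. Hence,
under $\chi$, the entry $\omega(x)$ has law $Q(\cdot\mid x)$ given $x$ and the
other entries. In particular, resampling it preserves $\chi$. For fixed $\omega$,
the set $\{x:(x,\omega)\in\mathcal A\}$ is either empty or the unique cycle formed
by the arrows. Moving $x$ along its arrow permutes this set, so it also preserves
$\chi$. Thus $\chi$ is invariant.

Start this chain from $\chi$ at time $t-M$. It generates a stationary trajectory.
Once every state has been visited and left, its second coordinate is the last-exit
configuration of that trajectory. Letting $M\to\infty$ shows that
$(s_t,\omega_t)\sim\chi$. Finally, given $s_t$, the future $(s_u,r_u)_{u\ge t}$ is
independent of $\omega_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mc}}

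Draw labels $k_t\in\{0,1,\dots,m\}$, independent of each other and of the data,
with $\PP(k_t=k)=\alpha_t$ for each $k\ge1$. This is possible because
$m\alpha_t\le1$. Start $m$ walkers at $(s,T)$, plain in case (a) and lagged in case
(b). Walker $k$ uses the coins $\ind\{k_t=k\}$, and $G_k$ is its return. Each
walker has the correct coin distribution, and at most one walker fires at any
time.

In case (b), take $\cG_t$ from Lemma~\ref{lem:tree}. In case (a), let $\cG_t$ be
generated by $s_t$ and the samples of index greater than $t$. In both cases, adjoin
all the labels. The reward and next state received by a walker that fires at $t$
are then $\cG_{t-1}$-measurable, with law $Q(\cdot\mid s_t)$ given $\cG_t$.

By downward induction on $t$, the $\sigma$-field $\cG_t$ determines all firings at
times greater than $t$, their outcomes, and which walker, if any, fires at $t$.
Only the clock of a lagged walker needs comment. If it last fired at $t'>t$, its
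clock is at least $t$ exactly when $s_v=s_{t'}$ for some $v\in[t,t')$. This event
belongs to $\cG_t$.

Let $f_1,\dots,f_m$ be continuous functions on $[0,H]$. If walker $k$ has fired
$j$ times in $(t,T]$, put
\[
\varphi_{k,t}=\int f_k\Big(\sum_{i<j}\gamma^iR_i^{(k)}+\gamma^jz\Big)\,
\eta^\pi(Y_j^{(k)})(dz),\qquad M_t=\prod_{k=1}^m\varphi_{k,t}.
\]
At most one factor changes between $M_t$ and $M_{t-1}$. By \eqref{eq:bellman}, the
conditional mean of its new value given $\cG_t$ is its old value. Hence
$\E[M_{t-1}\mid\cG_t]=M_t$. As $t\to-\infty$, $M_t$ converges boundedly to
$\prod_kf_k(G_k)$. Therefore
\[
\E\prod_kf_k(G_k)=M_T=\prod_k\int f_k\,d\eta^\pi(s),
\]
so the $G_k$ are independent with law $\eta^\pi(s)$.

In case (b), each $G_k$ has conditional law $\xi_T(s)$ by definition. In case (a),
condition on the samples and labels of positive index. The remainder of a walk is
then a walk from $(Y_D,0)$ on independent samples. Its return has law
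$\eta^\pi(Y_D)$ by what we have just proved. Lemma~\ref{lem:walker} now identifies
the law of $G_k$ given samples $1,\dots,T$ as $\eta_T(s)$. In both cases, averaging
over $k$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:mc}}

Let $W=W_1(\frac1m\sum_k\delta_{G_k},\eta^\pi(s))$, and let $F$ be the distribution
function of $\eta^\pi(s)$. The variance of the empirical distribution function and
Lemma~\ref{lem:ret}(c) give
\[
\E W\le\frac1{\sqrt m}\int\sqrt{F(1-F)}\,dx
\le\frac1{\sqrt m}\int e^{-x^2/(4\sigma^2)}dx\le\frac{4\sigma}{\sqrt m}.
\]
For concentration we symmetrize as in \cite{Kon}. The variable $W$ is
$(1/m)$-Lipschitz in each $G_k$. Given $G_1,\dots,G_{k-1}$, its $k$-th Doob
increment is thus $f(G_k)-\E f(G_k)$ for a $(1/m)$-Lipschitz function $f$. With an
independent copy $G_k'$,
\[
\E e^{\lambda(f(G_k)-\E f(G_k))}\le\E\cosh\big(\lambda(f(G_k)-f(G_k'))\big)
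\le\E\cosh\big(\lambda(G_k-G_k')/m\big)\le e^{\lambda^2\sigma^2/m^2}.
\]
Theorem~\ref{thm:mc} gives $W_1(\nu,\eta^\pi(s))\le\E[W\mid\text{data}]$. So, for
$\lambda>0$,
\[
\E e^{\lambda W_1(\nu,\eta^\pi(s))}\le\E e^{\lambda W}
\le\exp\big(4\lambda\sigma/\sqrt m+\lambda^2\sigma^2/m\big).
\]
By the Chernoff bound, $W_1(\nu,\eta^\pi(s))$ exceeds $(4+2\sqrt z)\sigma/\sqrt m$
with probability at most $e^{-z}$. \qed

\section{Omitted Proofs in Sections~\ref{sec:res} and~\ref{sec:proofs}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Since $W_1$ dominates the difference of means, it suffices to separate values.
Take states $0$ and $1$, with reward equal to the state. Let $P(0,1)=x$ and
$P(1,0)=q$. Then $V(0)=v(x)$, where
\[
v(x)=\frac{H\gamma x}{H^{-1}+\gamma(x+q)},\qquad
v'(x)=\frac{\gamma+H\gamma^2q}{(H^{-1}+\gamma(x+q))^2}.
\]
Put $p=1/\tau_0\in[1/H,1/2]$. We compare $x=p$ with $x=(1-\theta)p$, where
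$\theta\le1/4$. We take either $q=p$ or $q=p\mu_0/(1-\mu_0)$. All these chains have
$d(t_0)=(1-x-q)^{t_0}\le e^{-3/4}<1/2$ and stationary probabilities at least
$\mu_0$. For $x\le p$, the denominator of $v'$ is at most $9p^2$. So the two values
differ by at least $\theta H/36$ when $q=p$, and by at least $\theta\tau_0/18$ for
either choice of $q$.

In the generative model setting, sample from $(\mu_0,1-\mu_0)$. In the Markovian
setting, start both chains from the stationary law of the chain with $x=p$. Let
$\lambda$ be the probability of state $0$ under the law just chosen. By the chain
rule, the Kullback--Leibler divergence of the first experiment from the second is
\[
T\lambda\,\mathrm{kl}\big(p,(1-\theta)p\big)
\le\frac{T\lambda\theta^2p^2}{(1-\theta)p\,(1-(1-\theta)p)}\le3T\lambda p\theta^2 .
\]
If the values differ by more than $2\eps$, the estimator gives a test with both
error probabilities at most $\delta$. By the Bretagnolle--Huber inequality, their
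sum is at least $\frac12e^{-\mathrm{KL}}$. Hence
\[
T\ge\frac{\tau_0\log(1/(4\delta))}{3\lambda\theta^2}
\ge\frac{\tau_0\log(1/\delta)}{9\lambda\theta^2}.
\]
Take $q=p$ and $\theta=73\eps/H$. With $\lambda=\mu_0$ this proves (a), and with
$\lambda=1/2$ it gives the first term of (b). Next take $q=p\mu_0/(1-\mu_0)$, so
that $\lambda=\mu_0$, and $\theta=73\eps/\tau_0$. This gives the second term of
(b). In each case $\theta\le1/4$, because $\eps\le1/150$ and $H\ge\tau_0\ge2$.

For the last term, take $x=1/t_0$ and $q=x\mu_0/(1-\mu_0)$, and start from
stationarity. This chain is also in the class. Compare the two models in which the
reward at state $0$ is $0$ and $1$. Their values at state $0$ differ by at least
$1$. If $T\le3t_0/(16\mu_0)$, state $0$ goes unvisited with probability at least
$1-\mu_0-Tq\ge1/2$. On that event the two models produce the same data, so the
error probabilities sum to at least $1/2>2\delta$. Thus $T>3t_0/(16\mu_0)$. The
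largest of the three bounds is at least a third of their sum, which proves (b).
\qed

\subsection{Proof of Lemma~\ref{lem:forget}}\label{app:forget}

Read backward, the states form a Markov chain with kernel
$P^*(x,y)=\mu(y)P(y,x)/\mu(x)$. Let $h^*$ denote its expected hitting times. Its
matrix in \eqref{eq:hit} is $\Gamma^*_{xy}=\mu(y)\Gamma_{yx}/\mu(x)$. Since
$\mu\Gamma=0$, we obtain the classical identity
\begin{equation}\label{eq:rev}
h^*(x,y)=h(y,x)+\phi(y)-\phi(x),\qquad
\phi(y)=\frac{\Gamma_{yy}}{\mu(y)}=\sum_x\mu(x)h(x,y)\in[0,\thit].
\end{equation}
In this proof, put $n=\lceil H\rceil\le2H$.

\paragraph{Speed of the lagged walker.}
Start a lagged walker at $(Y_0,u)$, and condition on the states from time $u$
onward. Put $Y_{-1}=s_u$. During step $j$, the reversed chain first travels from
$Y_{j-1}$ to $Y_j$. It then makes a geometric number of complete excursions from
$Y_j$. This number has mean $m$ and is independent of the excursions. The state
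$Y_{j+1}$ is the first state entered by the last of these excursions, read forward
in time.

A $P^*$-excursion read backward is a $P$-excursion. By the strong Markov property,
$(Y_j)_{j\ge0}$ is therefore a $P$-chain. Also, given the earlier steps, step $j$
lowers the clock by $h^*(Y_{j-1},Y_j)+m/\mu(Y_j)$ on average.

Sum over $j<n$ and apply \eqref{eq:rev}. The $\phi$ terms telescope to at most
$\thit$, and $h(Y_0,Y_{-1})\le\thit$. For $j\ge1$, the return-time formula gives
$\E[h(Y_j,Y_{j-1})\mid Y_{j-1}]=1/\mu(Y_{j-1})-1$. Moreover,
\[
\sum_{j=0}^{n-1}\E\frac1{\mu(Y_j)}
\le\sum_{j=0}^{n-1}\Big(|\cS|+\frac{d(j)}\mm\Big)\le2N .
\]
The expected decrease of the clock in $n$ steps is thus at most
$2\thit+2(m+1)N\le4(\thit+mN)$. By Markov's inequality, the decrease exceeds
$M=\lceil16(\thit+mN)\rceil$ with probability at most $1/4$.

\paragraph{Coupling with the plain walker.}
Fix the trajectory. Number the visits to $y$ at times at most $u$ backward, as
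$1,2,\dots$. Let $\iota$ be geometric on $\{1,2,\dots\}$ with mean $m$. A plain
walker at $(y,u)$ uses visit number $\iota$, in distribution. A lagged walker at
$(y,u+1)$, with its own coins, uses visit $\iota$ if $s_{u+1}=y$ and visit
$\iota+1$ otherwise. The laws of $\iota$ and $\iota+1$ are at total variation
distance $1/m$.

If the two walkers use the same sample $t$, they move to $(s_{t+1},t-1)$ and
$(s_{t+1},t)$, so the comparison can be repeated. Given any trajectory, they can
therefore be coupled to use the same first $n$ samples with probability at least
$1-n/m\ge3/4$.

\paragraph{Iteration.}
Let $D_u$ count the steps of the plain walker from $(s,T)$ that use samples of
index greater than $u$. Given $\mathcal H_u=\sigma(s_t,c_t:t>u)$, the number $D_u$
is known, and the walker continues from $(y,u)$ for a known state $y$. The two
preceding paragraphs give $\PP(D_{u-M}\ge D_u+n\mid\mathcal H_u)\ge1/2$. Since
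$\gamma^n\le e^{-1}$,
\[
\E[\gamma^{D_{u-M}-D_u}\mid\mathcal H_u]\le(1+e^{-1})/2\le e^{-1/3}.
\]
As $D=D_0$, it follows that
$\E\gamma^D\le e^{-\lfloor T/M\rfloor/3}\le2e^{-T/(3M)}$. Finally,
$M\le17(\thit+mN)$. \qed

\section{Other Technical Lemmas}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:ret}}

(a) Couple the two states at time $n$ so that they agree with probability at least
$1-d(n)$. Fill in each path up to time $n$ from its conditional law. When the
states agree, use a common continuation. The returns then differ by at most $n$.

(b) Let $\Delta=\max_{x,y}W_1(\eta^\pi(x),\eta^\pi(y))$, so $\Delta\le H$. If
$\tmix<\infty$, use the coupling above with $n=\tmix$, and couple the remaining
returns optimally when the states disagree. This gives $\Delta\le\tmix+\Delta/2$.
Hence $\Delta\le2\tau$ in all cases. By \eqref{eq:bellman}, $\eta^\pi(s)$ is a
mixture of measures $(b_{r',\gamma})_\#\eta^\pi(s'')$. Each is within
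$1+\gamma\Delta\le3\tau$ of $(b_{r,\gamma})_\#\eta^\pi(s')$.

(c) If $\tau=H$, apply Hoeffding's lemma on $[0,H]$. Otherwise, reveal the
trajectory in blocks of length $n=\tmix<H$. The range of $V$ has length at most
$\Delta\le2n$. So the Doob increment of $G$ for block $j\ge0$ lies, given the past,
in an interval of length $3n\gamma^{jn}$. Hoeffding's lemma gives the variance
proxy $9n^2/(4(1-\gamma^{2n}))$. Since
$1-\gamma^{2n}\ge1-e^{-2n/H}\ge3n/(4H)$, this is at most $3Hn=\sigma^2$. \qed

\subsection{Proof of Lemma~\ref{lem:overlap}}

Let $X_u$ be $a_u$ times a bounded $\cF_{u+q}$-measurable variable. Along each
residue class of $u$ modulo $q$, the partial products of
$e^{qX_u}/\E[e^{qX_u}\mid\cF_u]$ form a nonnegative martingale of mean one. Fatou's
lemma and H\"older's inequality over the $q$ classes give
\begin{equation}\label{eq:holder}
\E\exp\sum_u\Big(X_u-\frac1q\log\E[e^{qX_u}\mid\cF_u]\Big)\le1 .
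\end{equation}

(a) Take $X_u=\pm a_u\Phi_u/(qa)$. For $z\in[0,1]$ we have $e^z\le1+2z$ and
$e^{-z}\le1-z/2$. The subtracted term in \eqref{eq:holder} is thus at most
$2a_u\bar\Phi_u/(qa)$ for the plus sign, and at most $-a_u\bar\Phi_u/(2qa)$ for the
minus sign. Markov's inequality gives the two bounds.

(b) Take $X_u=\lambda a_u(\Phi_u(x)-\bar\Phi_u(x))$, and let $S(x)$ be the sum in
the statement. Hoeffding's lemma, the bound $\sum_ua_u^2\le a$ and
\eqref{eq:holder} give $\E e^{\lambda S(x)}\le\exp(\lambda^2qa\,g(x)^2/8)$ for all
real $\lambda$. Hence $\|S(x)\|_{L^\ell}\le Cg(x)\sqrt{qa\ell}$. By Minkowski's
integral inequality, $\int_I|S(x)|\,dx$ has $L^\ell$ norm at most
$C\sqrt{qa\ell}\int_Ig$. It exceeds $e$ times this bound with probability at most
$e^{-\ell}$. \qed

\end{document}
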